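# Exact Bayes Error Exponents for Blockwise Distributed Detection of a Gaussian Target with Censored and Lost Messages

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the fastest exponential decay of the Bayes risk when any number of sensors detect a common stationary Gaussian signal in independent Gaussian noise. Attenuations, delays and spectra are known, and the spectra are constant on finitely many frequency bands. The sensors may interact freely over a shared channel, but they discard their raw data after each time block. Block length and number of blocks both tend to infinity. There are two main results: 1) For a lossless channel of any positive rate, the optimal exponent is given by an explicit reverse water-filling formula over sensors and bands. 2) The exponent is also found when lost packets cannot be told apart from silence and censoring imposes a hard cap on the fraction of slots used (any cap up to 42% is covered). As a consequence we find exactly when quantized band energies are optimal feature vectors. The lower bounds rest on a new inequality of Hölder type, which compares integrals of product functions under three different Gaussian measures.

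Key words: Bayesian detection, censoring, Chernoff information, dependent observations, distributed detection, hypercontractivity, missing data, sensor network.

## 1 INTRODUCTION

Much of the theory of distributed detection assumes that the sensors are independent under each hypothesis. Optimal error exponents ([22]) and censoring rules ([3], [19]) can then be found one sensor at a time. This assumption fails for a passive target, since all sensors hear the same random waveform. With dependent data the optimal design problem is in general NP-hard ([23]).

Hössjer, Nyberg, Petrovic, Sjöberg and Öberg [15] study such a network for underwater surveillance. Their sensors reduce each time block to a vector of band energies, most of these vectors are censored, and some of the remaining ones are lost. In simulations their Bayesian detector is about 1 dB from an ideal detector that receives all energies. That benchmark has itself discarded the waveforms. It therefore leaves open how small the Bayes risk can be made on the same channel if features, censoring rules and message passing are all chosen freely. We answer this at the level of error exponents, for a target with known parameters and a channel whose output is seen by the whole network.

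Exact exponents for dependent sensors at positive rates are mostly of Neyman-Pearson type, with one error probability held fixed. For one encoder, testing against independence was solved in [2], and testing against dependence recently in [26], with the scheme of [11] being optimal. Two interacting sensors are treated in [28] and [10], and Gaussian problems with several helpers in [20]. Linear analog schemes for Gaussian signals are optimized in [17].

The Bayes risk is harder, because both error probabilities must decay exponentially. For that trade-off, zero-rate results and positive-rate bounds are given in [12], [24] and [29], and achievable exponents over noisy channels in [21] and [25]. Fusion rules for censored dependent data are proposed in [14]. We know of no published exact Bayes exponent at positive rates for dependent Gaussian networks of arbitrary size.

Our first result, Theorem 1, gives this exponent for blockwise protocols, at all rates and for arbitrary unequal signal-to-noise ratios. The strongest sensors describe their waveforms in turn, and all sensors report a few inner products with these descriptions.

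Our second result, Theorem 2, adds both types of missing data considered in [15], with censoring imposed as a hard cap. The exponent then balances the probability of unusually many losses against the information that still gets through, part of which is carried by silence.

The main tool is Proposition 1. It belongs to the family of Gaussian Hölder and Brascamp-Lieb inequalities ([6], [16]), but compares two correlated measures with an independent one. For two sensors, a limiting case is closely related to the improved reverse hypercontractivity of [18]. The proof uses heat flow, as in [5], and was suggested by the rotation argument of [9]. The new ingredient is an explicit coupling of two flows (Lemma 1).

Sections 2 and 3 define the data and the communication, Section 4 states the theorems, Section 5 applies them to energy features and Section 6 discusses what remains open. The theorems are proved in the appendices.

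## 2 MODEL FOR THE SENSOR DATA

### 2.1 Target and Noise

There are $N\ge2$ sensors. At time $t\in\mathbb Z$, Sensor $j$ observes

$$H_0:\ Z_{jt}=\varepsilon_{jt},\qquad H_1:\ Z_{jt}=A_jX_{t-D_j}+\varepsilon_{jt}. \tag{1}$$

The processes $X,\varepsilon_1,\dots,\varepsilon_N$ are independent, stationary and Gaussian with mean zero. The attenuations $A_j>0$ and the integer delays $D_j$ are fixed and known.

All spectral densities are known, positive and constant on each of $M$ intervals $\Omega_1,\dots,\Omega_M$ that partition $[0,\pi]$. Band $m$ has relative width $\gamma_m=|\Omega_m|/\pi$. Its **signal-to-noise ratio** $s_{jm}$ at Sensor $j$ is the value of $A_j^2S_X/S_{\varepsilon_j}$ on $\Omega_m$.

### 2.2 Time Blocks

The **time window** consists of $w$ consecutive **time blocks** of $r$ time points each. We write $Q_i$ for the distribution of the data under $H_i$. Logarithms are natural.

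## 3 COMMUNICATION AND MISSING DATA

### 3.1 Protocols

After each block the sensors communicate in a number of steps. The channel outputs form a **record**, which is seen by all sensors and by the fusion center. At each step the record so far, including that of earlier blocks, determines which sensor acts. Its action is any measurable, possibly randomized, function of the record and of its raw data from the current block. No private information is kept between blocks. The final decision is based on the record alone.

We call this a **protocol**. One-way transmission of feature vectors is a special case. Public randomness can be ignored, since one may condition on it.

Given the earlier record, the probability that block data $z=(z_1,\dots,z_N)$ produce the block record $y$ has the form

$$f_y(z)=\prod_{j=1}^Nf_{yj}(z_j),\qquad \sum_yf_y(z)=1. \tag{2}$$

A nonnegative measurable function that factorizes over sensors in this way is called a **product function**.

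### 3.2 Two Channels

**Channel I** is lossless with rate $R>0$. Given the past, at most $e^{rR}$ block records are possible.

**Channel II** has $\lfloor\mu r\rfloor$ slots per block, where $\mu>0$. In each slot the acting sensor either stays silent or transmits one of $L\ge2$ possible packets. Data go missing in two ways:

a) Censoring: whatever the data and the losses, at most a fraction $p\in(0,1)$ of the slots of a block contain a transmission.

b) Losses: each packet arrives independently with probability $P\in(0,1)$. A lost packet and a silent slot both appear as a blank in the record.

We assume

$$p/(1-p)\le L/e, \tag{3}$$

which holds for every $L\ge2$ if $p\le0.42$. Note that a) is a hard cap, whereas [15] restricts the average activity under $H_0$.

## 4 THE OPTIMAL BAYES RISK

### 4.1 Risk and Chernoff Coefficient

Fix positive prior probabilities $\pi_i$ and error costs $C_i$. If $Q_i(y)$ is the probability of record $y$ under $H_i$, the Bayes detector has

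$$\mathrm{Risk}=\sum_y\min\{C_0\pi_0Q_0(y),\,C_1\pi_1Q_1(y)\}.$$

For a single block and $0<\alpha<1$ we also consider the **Chernoff coefficient**

$$B_\alpha=\sum_yQ_1(y)^\alpha Q_0(y)^{1-\alpha}.$$

### 4.2 Reverse Water-Filling

Fix $\alpha$ and put $\beta=(1-\alpha)/\alpha$. Consider first one band and drop the index $m$. For a **water level** $0<\vartheta\le\max_js_j$, let

$$\bar s_j=\min(s_j,\vartheta),\qquad S=\sum_js_j,\qquad \bar S=\sum_j\bar s_j.$$

Let $x=(x_1,\dots,x_N)$ be the positive solution of

$$\frac{x_j(1+x_j)}{1+\alpha x_j}=\nu\bar s_j,\qquad \nu=\frac{1+\sum_ix_i}{1+S}. \tag{4}$$

The rate and the exponent of the band are

$$R_m=\frac12\sum_j\log\frac{s_j}{\bar s_j}+\frac12\log\frac{1+S-\alpha\bar S}{1+S-\alpha S}, \tag{5}$$

$$E_m=\frac12\sum_j\log\frac{(1+x_j)^\alpha}{1+\alpha x_j}-\frac\alpha2\log\nu-\frac12\log\frac{1+S-\alpha\bar S}{1+S-\alpha S}. \tag{6}$$

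The bands are tied together by the quantity $\zeta(x)$, defined for any positive vector $x$ through

$$\eta_j=\frac{\beta x_j}{1+\beta+x_j},\quad d=1+\sum_j\eta_j,\quad \chi=\max_j\eta_j(d-1-\eta_j),\quad \zeta(x)=1-\frac{\chi}{\beta d}. \tag{7}$$

The terms $i\ne j$ of this maximum differ by $(\eta_i-\eta_j)(d-1-\eta_i-\eta_j)$. Hence $\chi=\eta_*\eta_\circ$, where $\eta_*$ is the largest $\eta_j$ and $\eta_\circ$ is the sum of the others.

To see that (4) has a unique solution, let $\psi(x)=x(1+x)/(1+\alpha x)$. Then (4) reads

$$1+S=\frac1\nu+\sum_j\frac{\psi^{-1}(\nu\bar s_j)}{\nu}.$$

Since $\psi(x)/x$ increases from 1, the right-hand side decreases strictly in $\nu$, from $\infty$ at $\nu=0$ to at most $1+S$ at $\nu=1$. It also follows that every $x_j$ increases continuously from 0 with $\vartheta$. Since $\chi/d=\eta_*\eta_\circ/(1+\eta_*+\eta_\circ)$, the value $\zeta(x)$ decreases strictly from 1 to some $\zeta_m$, attained at $\vartheta=\max_js_{jm}$.

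Given $\min_m\zeta_m\le\zeta<1$, choose the level of band $m$ so that $\zeta(x)=\max(\zeta,\zeta_m)$, and put

$$R=\sum_m\gamma_mR_m,\qquad E_\alpha(R)=\sum_m\gamma_mE_m. \tag{8}$$

As $\zeta$ increases, no level rises, and $R$ increases continuously and strictly from 0 to $\infty$. Thus (8) defines a continuous function $E_\alpha$ on $[0,\infty)$. Its limit is the exponent of a detector with access to all raw data,

$$E_\alpha(\infty)=\frac12\sum_m\gamma_m\log\frac{1+(1-\alpha)S_m}{(1+S_m)^{1-\alpha}}. \tag{9}$$

### 4.3 Main Results

All infima below are over protocols as defined in Section 3.1.

**Theorem 1** *Assume the model of Section 2 and Channel I with rate $R>0$. For one block and every $0<\alpha<1$,*

$$\lim_{r\to\infty}-\frac1r\log\inf B_\alpha=E_\alpha(R), \tag{10}$$

*and for the time window,*

$$\lim_{r,w\to\infty}-\frac1{rw}\log\inf\mathrm{Risk}=C(R):=\sup_{0<\alpha<1}E_\alpha(R). \tag{11}$$

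*Each $E_\alpha$ is nonnegative, concave and strictly increasing on $[0,\infty)$, with slope at most $N-1$.*

For Channel II, let $\mathsf h$ be the binary entropy function and define, for $0\le t\le1$,

$$I(t)=\mathsf h(pt)-p\,\mathsf h(t)+pt\log L,\qquad K(t)=p\Big(t\log\frac tP+(1-t)\log\frac{1-t}{1-P}\Big).$$

If a fraction $t$ of the packets arrive, then $K(t)$ is the large deviation cost per slot and $I(t)$ is the information per slot. The part $\mathsf h(pt)-p\,\mathsf h(t)$ comes from the pattern of blanks.

**Theorem 2** *Assume the model of Section 2 and Channel II, with (3). Then (10) and (11) hold with $E_\alpha(R)$ replaced by*

$$\mathcal E_\alpha=\min\Big\{\mu p\log\frac1{1-P},\ \min_{0\le t\le1}\big[\mu K(t)+E_\alpha(\mu I(t))\big]\Big\}. \tag{12}$$

The first term of (12) equals $\mu K(0)$. It is the exponent of the event that every packet is lost.

## 5 COMPARISON WITH ENERGY FEATURES

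### 5.1 When Energies Suffice

By a band energy we mean the squared norm of the projection of a block onto a fixed space of signals with Fourier frequencies in $\pm\Omega_m$. In an **energy protocol**, each sensor uses its block only through $M$ band energies, quantized to $o(r)$ nats.

**Corollary 1** *Under the assumptions of Theorems 1 and 2, the best risk exponent of energy protocols is $C(0)=\sup_\alpha E_\alpha(0)$ on Channel I, and $\min\{\mu K(0),C(0)\}$ on Channel II. They are strictly suboptimal on Channel I for every $R>0$. On Channel II they are optimal if and only if*

$$\mu p\log\frac1{1-P}\le C(0).$$

**Proof.** The record of an energy protocol is a randomized function of $o(r)$ nats per block. Processing cannot decrease $B_\alpha$, so the lower bounds of Appendices C and F apply with any $R>0$. The exponent is thus at most $C(R)\le C(0)+(N-1)R$, and hence at most $C(0)$. On Channel II it is also at most $\mu K(0)$. These values are attained by using only the first stage of the protocol in Appendices D and E.

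The function $E_\alpha(0)$ is continuous in $\alpha$, and by (9) it tends to 0 at both ends. So it attains $C(0)$ at some $\alpha$. For this $\alpha$ we have $E_\alpha(R)>C(0)$ when $R>0$, and the inner minimum in (12) also exceeds $C(0)$. The remaining claims follow. □

### 5.2 A Weak Target

Let $M=1$ and $s_j=s$ for all $j$. Expanding (4)-(6) as $s\to0$, with $N$ and $R$ fixed, gives

$$C(R)=\frac{s^2}{16}\Big(N+N(N-1)\big(1-e^{-4R/N}\big)\Big)+O(s^3).$$

For $N=5$, the network size used in [15], energies retain 20% of the centralized exponent in this limit. Half a bit per sample and sensor retains 80%, and one bit retains 95%.

## 6 CONCLUSIONS

For a known Gaussian target, we have found the optimal Bayes exponent of blockwise protocols, with and without missing data. Interaction within a block is used only in a simple sequential way, and adapting to earlier blocks gains nothing.

Several problems remain open. The lower bounds on the risk apply to one-way networks, but our optimal protocol needs the sensors to hear each other. Formula (10) covers every protocol on a single long block, whereas (11) requires that raw data are not carried between blocks. We have not treated unknown trajectories, or losses that differ between receivers.

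## APPENDICES

We write $A[v]=v^TAv$ and $A:B=\mathrm{tr}(AB)$. Symbols introduced in a proof are local to it, and $c$ denotes constants.

## A An Inequality for Product Functions

For a positive vector $x$, use the notation (7). Let $\Sigma(x)$ and $\Sigma'(x)$ be the matrices with unit diagonal and off-diagonal entries $b_ib_j$ and $b_i'b_j'$ respectively, where

$$b_j=\sqrt{\frac{\eta_j(1+\eta_j)}{\beta d\,\zeta(x)}},\qquad b_j'=\sqrt{\frac{x_j}{1+x_j}}.$$

**Proposition 1** *Let $x^1,\dots,x^n$ be positive vectors and $0<\zeta\le\min_l\zeta(x^l)$. Let $U,U',U''$ be centered Gaussian $N\times n$ arrays with independent columns, column $l$ having covariance $\Sigma(x^l)$, $\Sigma'(x^l)$ and $I$ respectively. Row $j$ belongs to Sensor $j$. Then all product functions $g,h$ for which the expectations on the right are finite satisfy*

$$\Big(\mathbb E\big[(g^\alpha h^{1-\alpha})^\zeta(U)\big]\Big)^{1/\zeta}\le\big(\mathbb Eg(U')\big)^\alpha\big(\mathbb Eh(U'')\big)^{1-\alpha}. \tag{A.1}$$

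The proof needs the following algebraic fact.

**Lemma 1** *For every positive $x$ we have $1/N<\zeta(x)<1$, and $\Sigma=\Sigma(x)$, $\Sigma'=\Sigma'(x)$ are positive definite. Put $a=(1+\beta)/\zeta(x)$.*

*(i) The matrix $a(\Sigma'^{-1}+\beta I)^{-1}-\Sigma$ is diagonal and nonnegative. Its $j$th entry vanishes when $x_j$ is maximal.*

*(ii) There are positive diagonal matrices $\Theta=\mathrm{diag}(\theta_j)$, $\Theta'=\mathrm{diag}(\theta_j')$ and a matrix $\Xi$ such that, with $\Lambda=\Sigma-\Theta$, $\Lambda'=\Sigma'-\Theta'$ and $\Delta=\Sigma-\Xi$,*

$$\Gamma=\begin{pmatrix}\Lambda&\Xi^T\\ \Xi&\Lambda'\end{pmatrix}\succeq0,$$

*and for all $j$ and $v\in\mathbb R^N$,*

$$\mathcal Q_j(v):=a\theta_jv_j^2+\beta\big(\Lambda[v]-(\Sigma v)_j^2\big)-(\Delta v)_j^2/\theta_j'\ \ge\ 0. \tag{A.2}$$

**Proof.** Write $\zeta=\zeta(x)$. Since $0<\eta_j<\beta$, we have $0<1-\zeta<\eta_\circ/(\eta_*+\eta_\circ)\le1-1/N$, and

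$$\beta d\zeta=\beta(1+\eta_*)+(\beta-\eta_*)\eta_\circ>(1+\beta)\eta_*. \tag{A.3}$$

Thus $b_j<1$, and both matrices are positive definite.

Put $\delta_j=(\chi-\eta_j(d-1-\eta_j))/d$. This is nonnegative, and zero when $x_j$ is maximal. The definitions give

$$1-b_j^2=\frac{\beta-\eta_j-\delta_j}{\beta\zeta},\qquad 1-b_j'^2=\frac{\beta-\eta_j}{\beta(1+\eta_j)}. \tag{A.4}$$

By the Sherman-Morrison formula,

$$\Sigma'^{-1}=\mathrm{diag}(1+x_j)-\frac{yy^T}{1+\sum_ix_i},\qquad y_j=\sqrt{x_j(1+x_j)}. \tag{A.5}$$

A second application gives

$$a(\Sigma'^{-1}+\beta I)^{-1}=\mathrm{diag}\Big(\frac{\beta-\eta_j}{\beta\zeta}\Big)+bb^T=\Sigma+\frac{\mathrm{diag}(\delta_j)}{\beta\zeta},$$

which proves (i). For (ii) we treat two cases.

*Case 1: $a\le d$.* Take $\theta_j=1-b_j^2$, $\theta_j'=1-b_j'^2$ and $\Xi=\sqrt{a/d}\,b'b^T$. Then $\Gamma\succeq0$. From (A.4) we get $1+\beta\theta_j'=(1+\beta)/(1+\eta_j)$ and $\sqrt{a/d}\,b_j'=(1+\beta\theta_j')b_j$. Hence

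$$(\Sigma v)_j=\theta_jv_j+b_j\,b^Tv,\qquad(\Delta v)_j=\theta_jv_j-\beta\theta_j'b_j\,b^Tv.$$

The cross terms in (A.2) cancel, leaving

$$\mathcal Q_j(v)=\theta_j\big(a-\theta_j(\beta+1/\theta_j')\big)v_j^2+\beta\big(1-b_j^2(1+\beta\theta_j')\big)(b^Tv)^2.$$

The first coefficient is nonnegative by (A.4), because $\beta+1/\theta_j'=\beta(1+\beta)/(\beta-\eta_j)$. The second is nonnegative by (A.3).

*Case 2: $a>d$.* Put

$$k=\frac{1+\beta-\zeta d}{1+d}>0,\qquad \bar\beta=1+\beta-k=d(\zeta+k),\qquad \bar a=\zeta(a-\beta)=1+\beta-\beta\zeta.$$

Since $\beta(1+d)k=(\beta-\eta_*)(\beta-\eta_\circ)$, we have $k<\beta-\eta_*$. With $T=\mathrm{diag}(\sqrt{1+\eta_j})$ and $e=(\sqrt{\eta_j})_j$, define

$$\Lambda=T\,\frac{kI+(\zeta/d)ee^T}{\beta\zeta^2}\,T,\quad \Xi=T^{-1}\frac{kI+(\zeta+k)ee^T}{\beta\zeta}\,T,\quad \Lambda'=T^{-1}\frac{kI+(1+\beta)ee^T}{\beta}\,T^{-1}.$$

The second and third middle factors equal $\zeta(I+ee^T)$ times the preceding one. This is clear on $e^\perp$, and on $e$ it follows from $|e|^2=d-1$ and the definition of $k$. Thus $\Xi=O\Lambda$ and $\Lambda'=O\Lambda O^T$ with $O=\zeta T^{-1}(I+ee^T)T^{-1}$, so $\Gamma\succeq0$.

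The rank one parts of $\Lambda$ and $\Lambda'$ are $bb^T$ and $b'b'^T$, so $\Theta$ and $\Theta'$ are diagonal. Fix $j$, write $\eta=\eta_j$ and $\delta=\delta_j$, and put

$$X=\beta-\eta-k(1+\eta)/\zeta,\qquad Y=\beta-\eta-k>0.$$

Reading off the entries gives

$$\theta_j=\frac{X-\delta}{\beta\zeta},\quad \theta_j'=\frac{Y}{\beta(1+\eta)},\quad \Delta_{jj}=\frac X\beta,\quad \Delta_{ji}=-\beta\theta_j'b_jb_i\ \ (i\ne j).$$

We first bound $\Delta_{jj}$. With $\xi=1+\eta$,

$$\zeta X=\zeta(1+\beta)-(\zeta+k)\xi,\qquad \bar\beta\delta=(\zeta+k)\big(\xi^2-(1+d)\xi+d+\chi\big).$$

Using $(\zeta+k)(1+d)=1+\beta+\zeta$, $(\zeta+k)(d+\chi)=\bar a\bar\beta$ and $Y=\bar\beta-\xi$, we obtain

$$\bar aY=\zeta\xi X+\bar\beta\delta. \tag{A.6}$$

Therefore $\bar\beta(X-\delta)-\zeta\xi X=\bar\beta X-\bar aY$. The right-hand side is affine in $\eta$, with slope $k-\beta\zeta-\bar\beta k/\zeta<0$. At $\eta=\eta_*$ we have $\delta=0$, so $X>0$ by (A.6), and the value is $X(\bar\beta-\zeta\xi)>0$. As $X$ also decreases in $\eta$, it follows that for every $j$,

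$$\bar\beta(X-\delta)\ge\zeta\xi X>0.$$

In particular $\theta_j>0$. Multiplying (A.6) by $X-\delta$ now gives $\bar aY(X-\delta)\ge\zeta\xi X^2$, that is,

$$(a-\beta)\theta_j\ge\frac{\Delta_{jj}^2}{\zeta\theta_j'}. \tag{A.7}$$

Next put $q=\sum_{i\ne j}b_iv_i$ and $\kappa_i=k(1+\eta_i)/(\beta\zeta^2)$. Then

$$\mathcal Q_j(v)=(a-\beta)\theta_jv_j^2+\beta\Big((1-b_j^2)q^2+\sum_{i\ne j}\kappa_iv_i^2\Big)-\frac{(\Delta_{jj}v_j-\beta\theta_j'b_jq)^2}{\theta_j'}.$$

We have $b_i^2/\kappa_i=\zeta\eta_i/(kd)$ and $\sum_{i\ne j}\eta_i\le\chi/\eta=\beta d(1-\zeta)/\eta$. The Cauchy-Schwarz inequality thus yields

$$\sum_{i\ne j}\kappa_iv_i^2\ge\frac{k\eta}{\beta\zeta(1-\zeta)}\,q^2.$$

Moreover $\beta\theta_j'b_j^2=\eta(\zeta+k)/(\beta\zeta)-b_j^2$, so by (A.4),

$$(1-\zeta)(1-b_j^2)+\frac{k\eta}{\beta\zeta}-\beta\theta_j'b_j^2=\frac\delta\beta\ge0.$$

Combining the last three displays with (A.7),

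$$\theta_j'\mathcal Q_j(v)\ge\frac{(\Delta_{jj}v_j)^2}{\zeta}+\frac{(\beta\theta_j'b_jq)^2}{1-\zeta}-(\Delta_{jj}v_j-\beta\theta_j'b_jq)^2\ge0.\qquad\square$$

**Proof of Proposition 1.** By truncation, mollification and monotone and dominated convergence, we may assume that all factors of $g$ and $h$ are smooth, bounded, bounded away from zero, and have bounded derivatives of all orders.

Put $a=(1+\beta)/\zeta$ and $F=(gh^\beta)^{1/a}=(g^\alpha h^{1-\alpha})^\zeta$. Let the matrices of Lemma 1 act column by column on $\mathbb R^{N\times n}$. Increasing $a$ preserves (A.2), and (i) implies

$$a\Sigma-\beta\Sigma^2-\Sigma\Sigma'^{-1}\Sigma\succeq0. \tag{A.8}$$

Let $\Pi_j$ be the projection onto row $j$. The vector $\mathbb E(U|U_j)=\Sigma\Pi_jU$ has covariance $\Sigma_j=\Sigma\Pi_j\Sigma$, and $\sum_j\Sigma_j=\Sigma^2$.

*The interpolation.* For $0\le\tau\le1$, let $F_\tau$ and $g_\tau$ be the convolutions of $F$ and $g$ with $N(0,(1-\tau)\Theta)$ and $N(0,(1-\tau)\Theta')$. These are again product functions. For $m,m'\in\mathbb R^{N\times n}$ put

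$$G=F_\tau(m+\sqrt\tau U),\quad G_j=\mathbb E(G|U_j),\quad u=\mathbb EG,\quad u'=\mathbb Eg_\tau(m'+\sqrt\tau U'),$$

$$\mathcal I=\mathbb E\,G\log\frac Gu,\qquad \mathcal I_j=\mathbb E\,G_j\log\frac{G_j}u,\qquad \mathcal J=\mathbb E\,G\log\frac{g_\tau(m'+\sqrt\tau U)}{u'},$$

$$\Phi(\tau,m,m')=a\mathcal I-\beta\sum_j\mathcal I_j-\mathcal J.$$

The function $\Phi$ is smooth and bounded, and it vanishes at $\tau=0$. We show that $\Phi\ge0$ by applying the operator

$$\mathcal D=2\partial_\tau-\Gamma:\nabla^2_{(m,m')}.$$

Write $\langle\cdot\rangle=\mathbb E(G\,\cdot)/u$ for the tilted expectation, and define

$$s=\nabla\log F_\tau(m+\sqrt\tau U),\qquad t=\nabla\log g_\tau(m'+\sqrt\tau U),$$

$$\bar s=\langle s\rangle=\nabla\log u,\quad \bar t=\langle t\rangle,\quad t'=\nabla\log u',\quad \varphi=s-\bar s,\quad \varphi^j=\langle\varphi\,|\,U_j\rangle.$$

All these vectors are uniformly bounded. Because of the product structure, $\Pi_js$ and $\Pi_jt$ depend on $U$ only through $U_j$. In particular $\Pi_j\varphi^j=\Pi_j\varphi$.

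*The entropy terms.* We use $2\partial_\tau F_\tau=-\Theta:\nabla^2F_\tau$ and the identity $2\partial_\tau\mathbb Ef(\sqrt\tau U)=\mathbb E\,\Sigma:\nabla^2f(\sqrt\tau U)$, along with their analogues for $g_\tau$ and $U'$. They give $\mathcal Du=\mathcal Du'=0$, and by the chain rule,

$$\mathcal D(u\log u)=-u\Lambda[\bar s],\qquad \mathcal D\,\mathbb E(G\log G)=u\langle\Theta[s]\rangle.$$

The variable $G_j$ is the convolution of $F$ with $N(0,(1-\tau)\Theta+\tau(\Sigma-\Sigma_j))$, evaluated at $m+\sqrt\tau\Sigma\Pi_jU$. Its logarithmic gradient is $\bar s+\varphi^j$. The same computation therefore applies with $(\Sigma,\Theta)$ replaced by $(\Sigma_j,\Sigma_j-\Lambda)$. We obtain

$$\frac{\mathcal D\mathcal I}u=\langle\Theta[\varphi]\rangle+\Sigma[\bar s],\qquad \frac{\mathcal D\mathcal I_j}u=\langle(\Sigma_j-\Lambda)[\varphi^j]\rangle+\Sigma_j[\bar s]. \tag{A.9}$$

*The mixed term.* Put $\ell=\log g_\tau$, so that $2\partial_\tau\ell=-\Theta':\nabla^2\ell-\Theta'[\nabla\ell]$. With $\ell$ evaluated at $m'+\sqrt\tau U$,

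$$2\partial_\tau\mathbb E(G\ell)=\mathbb E\big(\ell\,\Lambda:\nabla^2G+2G\,t^T\Sigma s+G(\Sigma-\Theta'):\nabla^2\ell-G\,\Theta'[t]\big),$$

$$\Gamma:\nabla^2\mathbb E(G\ell)=\mathbb E\big(\ell\,\Lambda:\nabla^2G+2G\,t^T\Xi s+G\,\Lambda':\nabla^2\ell\big).$$

The Hessian of $\ell$ has no entries between different sensors, and $\Sigma$ and $\Sigma'$ agree within each sensor. The terms containing $\nabla^2\ell$ therefore cancel. Also $\mathcal D(u\log u')=u(\Lambda'[t']-2t'^T\Xi\bar s)$. Hence

$$\mathcal D\mathcal J/u=\langle2t^T\Delta s-\Theta'[t]\rangle+2t'^T\Xi\bar s-\Lambda'[t'].$$

Since $\nabla_{m'}\Phi=u(t'-\bar t)$, we may replace $t'$ by $\bar t$ at a cost of at most $c|\nabla\Phi|$. With $\tilde t=t-\bar t$,

$$\mathcal D\mathcal J/u\le\langle2\tilde t^T\Delta\varphi-\Theta'[\tilde t]\rangle+2\bar t^T\Sigma\bar s-\Sigma'[\bar t]+c|\nabla\Phi|.$$

In the contribution of row $j$ we condition on $U_j$, which replaces $\varphi$ by $\varphi^j$. Completing the squares gives

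$$\mathcal D\mathcal J/u\le\sum_j\langle\Theta'^{-1}[\Pi_j\Delta\varphi^j]\rangle+\Sigma'^{-1}[\Sigma\bar s]+c|\nabla\Phi|. \tag{A.10}$$

*The minimum principle.* By (A.9) and (A.10),

$$\mathcal D\Phi/u\ge\sum_j\langle\mathcal Q_j(\varphi^j)\rangle+(a\Sigma-\beta\Sigma^2-\Sigma\Sigma'^{-1}\Sigma)[\bar s]-c|\nabla\Phi|,$$

where $\mathcal Q_j$ is summed over columns. So (A.2) and (A.8) give $\mathcal D\Phi\ge-c|\nabla\Phi|$.

For $\epsilon>0$ consider

$$\Phi+\epsilon\Big(\sqrt{1+|m|^2+|m'|^2}+(c+\mathrm{tr}\,\Gamma)\tau\Big).$$

This function attains its minimum. Suppose that it does so at some $\tau>0$. Then $\mathcal D$ of it is nonpositive there, since $\Gamma\succeq0$. But $|\nabla\Phi|\le\epsilon$ at that point, so $\mathcal D$ of it is at least $\epsilon(c+\mathrm{tr}\,\Gamma)>0$. The minimum is thus attained at $\tau=0$, and letting $\epsilon\to0$ gives $\Phi\ge0$.

At $\tau=1$ and $m=m'=0$ we have $u=\mathbb EF(U)$. Since $a\log F=\log g+\beta\log h$, the inequality $\Phi\ge0$ reads

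$$a\log\mathbb EF(U)\le\log\mathbb Eg(U')+\beta\sum_j\big(\langle\log h_j(U_j)\rangle-\mathcal I_j/u\big).$$

Here $\mathcal I_j/u$ is the Kullback-Leibler divergence of the tilted law of $U_j$ from the standard normal law. By Jensen's inequality the $j$th summand is at most $\log\mathbb Eh_j(U_j'')$. Multiplying by $\alpha=1/(1+\beta)$ gives (A.1). □

## B Reduction to Independent Coordinates

In the **reduced model**, the blocks are independent and each consists of independent centered Gaussian columns in $\mathbb R^N$, with one entry per sensor. Band $m$ has $r_m$ columns, where

$$(1-\epsilon)\gamma_mr\le r_m\le\gamma_mr. \tag{B.1}$$

Their covariance is $I$ under $H_0$ and $I+(\sqrt{s_{im}s_{jm}})_{i,j}$ under $H_1$. The following is a version of the usual circulant approximation of Toeplitz matrices.

**Lemma 2** *Let $0<\epsilon<1$. For all large $r$ and all $w$ there are Gaussian laws $Q_i^\pm$ with*

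$$e^{-\epsilon rw}Q_i^-\le Q_i\le e^{\epsilon rw}Q_i^+,\qquad i=0,1.$$

*For either sign, an invertible linear map of each block at each sensor turns $(Q_0^\pm,Q_1^\pm)$ into the reduced model, together with independent coordinates that are standard normal under both hypotheses.*

**Proof.** Shift the time axis of Sensor $j$ by $D_j$. The covariance under $H_i$ is then a principal submatrix of a convolution operator. Its symbol $\mathbf S_i$ is real, even and constant on bands, with $c_1I\preceq\mathbf S_i\preceq c_2I$ for some $c_1,c_2>0$.

For small $\delta>0$, choose even, real symmetric trigonometric polynomials with

$$(c_1-\delta)I\preceq\mathbf S_i^-\preceq\mathbf S_i\preceq\mathbf S_i^+\preceq(c_2+\delta)I$$

that are within $\delta$ of $\mathbf S_i$ except within distance $\delta$ of the band edges. Let $k$ bound their degrees.

For large $r$ there is a subspace of $\mathbb R^r$ of dimension $r_m=\lfloor(\gamma_m-\delta)r\rfloor$ whose vectors have two properties. They contain only Fourier frequencies of $\pm\Omega_m$ farther than $\delta$ from the edges, and they vanish at the first and last $k+\max_j|D_j|$ positions. Place a copy in every block of the shifted axis, for every sensor and band, and let $\mathcal U$ be the sum of these spaces. Each copy lies inside one original block of its sensor.

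Let $\mathbf B_i$ act on $\mathcal U$ as multiplication by the band values of $\mathbf S_i$. On $\mathcal U$, the operator with symbol $\mathbf S_i^\pm$ acts by circular convolution within blocks, so it differs from $\mathbf B_i$ by at most $\delta$ in norm. Relative to $\mathcal U\oplus\mathcal U^\perp$, the true covariance therefore lies between

$$(1-2\delta/c_1)\mathbf B_i\oplus(c_1/2)I\qquad\text{and}\qquad(1+2\delta/c_1)\mathbf B_i\oplus2c_2I.$$

Let these be the covariances of $Q_i^-$ and $Q_i^+$. They have the required structure. Their log-determinants differ by $O(\delta rw)$, since $\dim\mathcal U^\perp=O(\delta rw)$. Finally, $A\preceq B$ implies $N(0,A)\le(\det B/\det A)^{1/2}N(0,B)$. Take $\delta$ small enough. □

Both Risk and $B_\alpha$ are monotone and homogeneous of degree one in $(Q_0,Q_1)$, and the extra coordinates act as private randomness. It thus suffices to work in the reduced model and let $\epsilon\to0$ at the end. We do so from now on.

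## C Lower Bound for One Block

Consider one band, with level $\vartheta$. Let $W_i$ be the inverse covariance of a column under $H_i$, and put

$$\sigma_j^2=(1+\alpha x_j)\frac{\bar s_j}{s_j},\qquad V_1=\mathrm{diag}\Big(\frac{1+x_j}{\sigma_j^2}-1\Big),\qquad V_0=\mathrm{diag}\Big(\frac1{\sigma_j^2}-1\Big),$$

$$W=\alpha W_1+(1-\alpha)W_0,\qquad V=\alpha V_1+(1-\alpha)V_0=\mathrm{diag}(s_j/\bar s_j-1)\succeq0.$$

With $\sigma=\mathrm{diag}(\sigma_j)$, equations (4) and (A.5) give

$$W_1+V_1=(\sigma\Sigma'\sigma)^{-1},\qquad W_0+V_0=\sigma^{-2}. \tag{C.1}$$

Let $\mathcal L_i=\frac12\log(\det(W_i+V_i)/\det W_i)$. The determinant formula for rank one perturbations turns (5) and (6) into

$$R_m=\frac12\log\frac{\det(W+V)}{\det W},\qquad E_m+R_m=\alpha\mathcal L_1+(1-\alpha)\mathcal L_0. \tag{C.2}$$

Below, $Qf$ denotes the integral of $f$ with respect to $Q$.

**Proposition 2** *Let $\zeta$ correspond to $R\ge0$ in (8), and put $\lambda=1/\zeta-1$. There is a probability measure $T$ on the data of one block such that every bounded product function $f$ satisfies*

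$$(Q_1f)^\alpha(Q_0f)^{1-\alpha}\ge e^{-r(E_\alpha(R)-\lambda R)}\,(Tf^\zeta)^{1/\zeta}. \tag{C.3}$$

*Moreover $E_m\ge\lambda R_m\ge0$ for every band.*

**Proof.** Rescale the columns in Proposition 1 by $\sigma$, so that their covariances are $\sigma\Sigma\sigma$, $\sigma\Sigma'\sigma$ and $\sigma^2$. Take

$$g=f\prod_le^{V_1[z^l]/2-\mathcal L_1},\qquad h=f\prod_le^{V_0[z^l]/2-\mathcal L_0},$$

where $z^l$ runs over the columns, each with the parameters of its band. These are product functions, and by (C.1) the right-hand side of (A.1) equals $(Q_1f)^\alpha(Q_0f)^{1-\alpha}$.

If $V_{jj}>0$, then $x_j$ is maximal and $\zeta(x)=\zeta$. Lemma 1(i) therefore shows that in every band

$$\zeta\,\sigma\Sigma\sigma\,V=(W+V)^{-1}V.$$

This matrix has eigenvalues in $[0,1)$. Under $N(0,\sigma\Sigma\sigma)$, the function $e^{\zeta V[z]/2}$ thus has expectation

$$\det\big(I-(W+V)^{-1}V\big)^{-1/2}=e^{R_m}.$$

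Let $T$ be the product over columns of the corresponding normalized tilted laws. By (C.2), the left-hand side of (A.1) equals

$$\exp\Big(-\sum_mr_m(E_m-\lambda R_m)\Big)(Tf^\zeta)^{1/\zeta}.$$

Taking a single column and $f=1$ shows that $E_m\ge\lambda R_m$. Now (C.3) follows from $r_m\le\gamma_mr$. □

Apply (C.3) to the functions (2). If at most $e^{rR'}$ records are possible, then $f_y^\zeta\ge f_y$ and convexity give

$$\sum_y(Tf_y^\zeta)^{1/\zeta}\ge\sum_y(Tf_y)^{1+\lambda}\ge e^{-\lambda rR'}.$$

Hence

$$B_\alpha\ge\exp\big(-r[E_\alpha(R)+\lambda(R'-R)]\big). \tag{C.4}$$

In particular, $B_\alpha\ge e^{-rE_\alpha(R)}$ on Channel I.

## D Optimal Data Compression

The length of a message is the logarithm of the size of its alphabet.

**Proposition 3** *Fix $\alpha$ and finitely many rates, one of which is 0. There is a deterministic lossless protocol for one block, with a bounded number of messages and predetermined senders and lengths, that has the following property. For each of the given rates $R$, some initial segment of the protocol has length at most $rR+o(r)$ and*

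$$B_\alpha\le\exp\big(-(1-\epsilon)rE_\alpha(R)+o(r)\big).$$

*The segment for $R=0$ consists of quantized band energies.*

**Proof.** We use the following covering result ([27]). For $\varrho>0$ there is a set of $e^{n\varrho+o(n)}$ unit vectors in $\mathbb R^n$ such that every $z$ satisfies $(z^Te)^2\ge(1-e^{-2\varrho})|z|^2$ for some member $e$.

Consider one band, with data $z_j\in\mathbb R^{r_m}$. The protocol maintains public orthonormal vectors $e^1,\dots,e^k$ and a diagonal matrix $V\succeq0$, starting from $k=0$ and $V=0$. Let $\ell^i=(z_j^Te^i)_j\in\mathbb R^N$, and let $\rho_j$ be the norm of the part of $z_j$ orthogonal to all $e^i$. We keep the invariant

$$\sum_iW[\ell^i]\ge\sum_jV_{jj}\rho_j^2. \tag{D.1}$$

To raise $V_{jj}$ by $\delta>0$, define $\varrho$ by $e^{2\varrho}=1+\delta((W+V)^{-1})_{jj}$. Sensor $j$ names a new vector $e$ from a covering of the orthogonal complement, chosen so that $\ell=(z_i^Te)_i$ satisfies $\ell_j^2\ge(1-e^{-2\varrho})\rho_j^2$. Then

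$$(W+V)[\ell]\ge\frac{\ell_j^2}{((W+V)^{-1})_{jj}}\ge\delta(\rho_j^2-\ell_j^2).$$

The left-hand side of (D.1) grows by $W[\ell]$ and the right-hand side by $\delta(\rho_j^2-\ell_j^2)-V[\ell]$, so (D.1) is preserved. Also $\det(W+V)$ is multiplied by $e^{2\varrho}$.

The matrices $V$ of Appendix C increase with $R$. We can therefore reach those of the given rates in successive stages, with at most $N$ steps per stage and band. By (C.2), the total length up to rate $R$ is $\sum_mr_mR_m+o(r)$.

Each stage ends with a summary of length $O(\log r)$. In it, every sensor reports its entries of all $\ell^i$ and its $\rho_j$ to precision $1/r$, or an overflow symbol if $|z_j|>r$. Overflow has probability at most $e^{-cr^2}$ under both hypotheses. By Hölder's inequality it contributes no more than this to $B_\alpha$.

Fix a record $y$ without overflow, and let $\ell^i,\rho_j$ be the values at one data point that produces it. At any other such point, the quadratic forms below differ from these values by $O(1)$. For fixed $e^1,\dots,e^k$, under $H_u$, the vectors $\ell^i$ are independent $N(0,W_u^{-1})$ and independent of the $\rho_j$. Furthermore, $\exp(-\frac12\sum_jV_{u,jj}\rho_j^2)$ has expectation $e^{-(r_m-k)\mathcal L_u}$. Bounding the density of the $\ell^i$ and using Markov's inequality for the $\rho_j$, we get

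$$Q_u(y)\le c\prod_m\exp\Big(-\frac12\sum_iW_u[\ell^i]+\frac12\sum_jV_{u,jj}\rho_j^2-r_m\mathcal L_u\Big),\qquad u=0,1.$$

By (D.1) and (C.2),

$$Q_1(y)^\alpha Q_0(y)^{1-\alpha}\le c\exp\Big(-\sum_mr_m(E_m+R_m)\Big).$$

Sum over the $\exp(\sum_mr_mR_m+o(r))$ records, and use (B.1) and $E_m\ge0$. □

Comparing Proposition 3 with (C.4) and letting $\epsilon\to0$ gives

$$E_\alpha(R')\le E_\alpha(R)+\lambda(R'-R)\qquad\text{for all }R,R'\ge0.$$

By Lemma 1, $0<\lambda<N-1$. This proves the last assertion of Theorem 1.

## E Censored and Lost Packets

**Proposition 4** *On Channel II with (3), every protocol for one block has $B_\alpha\ge e^{-r\mathcal E_\alpha}$. Conversely, for every $\epsilon'>0$, if $\epsilon$ is small and $r$ is large, some protocol has $B_\alpha\le e^{-r(\mathcal E_\alpha-\epsilon')}$.*

**Proof.** *Lower bound.* Let $n=\lfloor\mu r\rfloor$. The blank record has probability at least $(1-P)^{pn}$ for all data, so $B_\alpha\ge e^{-r\mu K(0)}$.

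Next fix $0<t<1$ and let $\zeta,\lambda$ correspond to $R=\mu I(t)$. Summing (C.3) over records produces a sum of the type used by Gallager [8], which we bound as follows.

Let $q$ be the law of a record with independent slots, in which a blank has probability $q_0=1-pt$ and each packet has probability $q_1=pt/L$. Put

$$c_0=q_0^{1-\zeta},\qquad c_1=\Big(\frac{P^\zeta q_1^{1-\zeta}}t\Big)^t\Big(\frac{(1-P)^\zeta q_0^{1-\zeta}}{1-t}\Big)^{1-t}.$$

By the inequality of arithmetic and geometric means, $c_1\le P^\zeta q_1^{1-\zeta}+(1-P)^\zeta q_0^{1-\zeta}$. Moreover

$$\log(c_1/c_0)=-\zeta K(t)/p+(1-\zeta)\big(\mathsf h(t)+t\log(q_1/q_0)\big)\le0,$$

since $\mathsf h(t)\le t\log(e/t)$ and, by (3), $q_1/q_0\le t/e$.

Fix the data and the private randomness, so that only the losses are random. In the sum $\sum_yf_y^\zeta q(y)^{1-\zeta}$, a silent slot contributes the factor $c_0$. A transmission splits the sum into two branches whose factors add up to at least $c_1$. Every branch has at most $pn$ transmissions, and $c_1\le c_0$. Backward induction over the slots therefore gives

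$$\sum_yf_y^\zeta q(y)^{1-\zeta}\ge c_0^{(1-p)n}c_1^{pn}=e^{-n(\zeta K(t)+(1-\zeta)I(t))}.$$

By concavity of $f\mapsto f^\zeta$, the bound persists after averaging over private randomness. Integrating with respect to $T$ and using Hölder's inequality,

$$\sum_y(Tf_y^\zeta)^{1/\zeta}\ge\Big(\sum_yq(y)^{1-\zeta}\,Tf_y^\zeta\Big)^{1/\zeta}\ge e^{-\mu r(K(t)+\lambda I(t))}.$$

Now (C.3) yields $B_\alpha\ge\exp(-r[\mu K(t)+E_\alpha(\mu I(t))])$. The endpoints $t=0,1$ follow by continuity.

*Upper bound.* Take the protocol of Proposition 3 for the rates $0,\epsilon,2\epsilon,\dots$, up to $\mu\max_tI(t)$. We convey its messages one by one, using the classical device of list reduction with feedback ([1]).

Group the slots into frames of a fixed length $\ell$. In each frame the current sender makes exactly $\ell'=\lfloor p\ell\rfloor$ transmissions, so there are $n_0=\binom{\ell}{\ell'}L^{\ell'}$ possible inputs. If $i$ packets arrive, the fraction of inputs consistent with the record is $e^{-G(i)}$, where

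$$G(i)=\log\binom\ell i-\log\binom{\ell'}i+i\log L.$$

By Stirling's formula we can choose $\ell$ so that $\ell'\ge(1-\epsilon)p\ell$ and $G(i)-\log2\ge\ell(I(i/\ell')-\epsilon)$ for all $i$.

All sensors keep the list of values of the current message that are consistent with the record. While the list has at least $n_0$ members, it is distributed as evenly as possible over the inputs. Each frame then divides its size by at least $e^{G(i)}/2$.

For a shorter list, every packet of the frame tells which half contains the message. At most $1+\log_2n_0$ frames with an arrival then complete the message. When the protocol is finished, dummy packets are sent.

The sum of $G(i)-\log2$ over the frames spent on a message is thus at most its length plus a constant. Let $\hat t$ be the overall fraction of packets that arrive. Since $I$ is convex, every initial segment of length at most $\mu r(I(\hat t)-\epsilon)-c$ is delivered.

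The variable $\hat t$ is a function of the record, is independent of the data, and takes $O(r)$ values. The binomial Chernoff bound gives

$$\Pr(\hat t=t)\le c\,e^{-(1-\epsilon)r\mu K(t)}.$$

The records with $\hat t=t$ contribute at most $\Pr(\hat t=t)$ to $B_\alpha$. If $\mu I(t)\ge(\mu+1)\epsilon$ and $r$ is large, they also determine the segment for some rate $R\ge\mu I(t)-(\mu+2)\epsilon$. By Hölder's inequality they then contribute at most

$$\Pr(\hat t=t)\exp\big(-(1-\epsilon)rE_\alpha(R)+o(r)\big).$$

The remaining values of $t$ tend to 0 with $\epsilon$, because $I(t)\ge pt\log L$. They produce the first term of (12). Sum over $t$ and use the continuity of $K$ and $E_\alpha$. □

## F From Blocks to the Time Window

It remains to show that adapting to earlier blocks does not help. Related results for channel discrimination appear in [4] and [13]. We need a version that is uniform in the block length.

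**Lemma 3** *Suppose that $0\le C<\infty$ and that every admissible protocol for one block has $B_\alpha\ge e^{-rC}$ for all $0<\alpha<1$. Then every protocol for $w$ blocks satisfies*

$$\sum_y\min\{Q_0(y),Q_1(y)\}\ge\exp(-rwC-cr\sqrt w),$$

*where $c$ does not depend on $r$, $w$ or the protocol.*

**Proof.** Given the past, let $q_0,q_1$ be the laws of the next block record. They are the laws of a protocol for one block, and they have the same support. Put $\ell=\log(q_1/q_0)$.

For a small fixed $\delta>0$, the Rényi divergences of order $1+\delta$ between the two laws of the block data are $O(r)$. By data processing, for all $0\le\alpha\le1$,

$$\sum q_1^\alpha q_0^{1-\alpha}e^{\delta|\ell|}\le\sum\big(q_1e^{\delta\ell}+q_0e^{-\delta\ell}\big)\le e^{cr}.$$

Since $B_\alpha\ge e^{-rC}$, also for $\alpha=0,1$, the second moment of $\ell$ under the law $q_1^\alpha q_0^{1-\alpha}/B_\alpha$ is at most $cr^2$.

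Let $\kappa=r\sqrt w$. For a record $y$ of some initial blocks, define

$$\Psi(y)=\min_{0\le\alpha\le1}Q_1(y)^\alpha Q_0(y)^{1-\alpha}e^{\kappa\alpha^2},$$

and let $\alpha_y$ be the minimizer. The logarithm of the minimized function is at least $\log\Psi(y)+\kappa(\alpha-\alpha_y)^2$. Hence each extension $yy'$ by one block satisfies

$$\Psi(yy')\ge\Psi(y)\,q_1(y')^{\alpha_y}q_0(y')^{1-\alpha_y}\,e^{-\ell(y')^2/(4\kappa)}.$$

By Jensen's inequality, $\sum_{y'}\Psi(yy')\ge\Psi(y)e^{-rC-cr^2/\kappa}$. The empty record has $\Psi=1$. Iterate $w$ times and use $\min\{Q_0(y),Q_1(y)\}\ge e^{-\kappa}\Psi(y)$. □

**Proof of Theorems 1 and 2.** By Lemma 2 we may use the reduced model. On Channel I, (10) follows from (C.4) and from Proposition 3, applied at rates increasing to $R$. On Channel II it follows from Proposition 4.

Using the same protocol in every block gives

$$\mathrm{Risk}\le\max_i(C_i\pi_i)\,B_\alpha^w.$$

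The exponent of the risk is therefore at least the supremum over $\alpha$ of the one-block exponents. The lower bounds in (C.4) and Proposition 4 hold for every $\alpha$ without error terms, so Lemma 3 applies with $C$ equal to this supremum. It gives the opposite inequality as $w\to\infty$. □
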